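# Exact failure rate of the non-Hermitian Haar expander of growing degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal E$ be the average of the conjugations by $d$ independent Haar unitaries of dimension $N$. Timhadjelt [T] showed that, for $y>1$ and in every degree, the event $|\lambda_2(\mathcal E)|\ge y/\sqrt d$ has probability at most $\exp(-cN^{1/12})$. We find the exact logarithmic asymptotics of this probability for fixed $y>1$ and every sequence $d=d_N\to\infty$. The exponent is $yN\sqrt d$ when $d\ll N^2$. When $d/N^2$ has a positive or infinite limit, it is $N^2$ times an explicit rate. This rate has a phase transition: it equals the real Ginibre rate $\frac12(y^2-1-2\ln y)$ exactly when the limit of $d/N^2$ is at least a finite positive threshold depending on $y$.

## 1 Introduction

### 1.1 Notations for finite dimensional operators

We write $\|A\|$ for the operator norm, $|A|$ for the Hilbert–Schmidt norm and $A^t$ for the transpose. Eigenvalues $\lambda_j$ and singular values $s_j$ are ordered by decreasing modulus.

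Let $\mathcal H$ be the real Euclidean space of traceless Hermitian $N\times N$ matrices, of dimension $n=N^2-1$. We set $E=e_1e_1^*-\mathrm{Id}/N\in\mathcal H$. An element $Y=(Y_1,\dots,Y_k)$ of $\mathcal H^k$ is seen as a row, so that $Yx$ and $YB$ make sense for $x\in\mathbb R^k$ and $B\in\mathrm M_k(\mathbb R)$.

Lebesgue measure $\mathrm DY$ on $\mathcal H^k$ is normalized by $\int e^{-n|Y|^2/2}\,\mathrm DY=1$. A variable with this density is called a *standard Gaussian*.

### 1.2 Failure probability of a random expander and previous results

For independent Haar unitaries $U=(U_1,\dots,U_d)$ of dimension $N$, consider the quantum channel

$$\mathcal E(M)=\frac1d\sum_{s=1}^dU_sMU_s^*.$$

Hastings [Has] introduced this model of quantum expander. Its norms in fixed degree are described by the strong convergence theorem of Bordenave and Collins [BC]. Timhadjelt obtained estimates valid for all sequences of degrees. By [T, Corollary 1.7], for $y>1$ and $N$ large,

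$$\mathbb P\big(|\lambda_2(\mathcal E)|\ge y/\sqrt d\big)\le\exp\Big(-\frac{\ln y}{8\sqrt2}\,N^{1/12}\Big).$$

The same bound holds for $s_2(\mathcal E^m)^{1/m}$ when $m\to\infty$ slowly enough [T, Proposition 1.8]. A direct use of concentration of measure improves the exponent to order $N$. We determine the true exponent when $d\to\infty$. It is always of larger order than $N$.

Several related large deviation problems have been solved.

- Austin [A] treats norms of fixed polynomials in finitely many Haar unitaries, acting on $\mathbb C^N$.
- Guionnet, Husson and Reker [GHR] treat the largest eigenvalue of polynomials in Gaussian matrices.
- The spectral radius is studied by Xu and Zeng [XZ] for Ginibre matrices, and by Han [Han] for matrices with independent sub-Gaussian entries.

These results do not apply to $\mathcal E$, whose entries are dependent and which involves a growing number of tensor products $U_s\otimes\overline{U_s}$.

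We borrow two ideas from this literature. The first is to detect an outlier by an integral over test vectors, as in [GH] and, for small singular values, in [GHR, Han]. The second is to split a test vector into a localized and a delocalized part, as Cook, Ducatez and Guionnet [CDG] do for Wigner matrices. Here the test vectors are matrices, and low rank takes the place of sparsity.

### 1.3 Model, rate function and main theorem

Let $X$ be the restriction of $\sqrt d\,\mathcal E$ to $\mathcal H$, and set

$$\kappa_N=\frac{\sqrt d}N,\qquad \varrho=\sqrt d\,|\lambda_2(\mathcal E)|,\qquad \varrho_m=\sqrt d\,s_2(\mathcal E^m)^{1/m}.$$

Thus $\varrho$ is the spectral radius of $X$, and $\varrho_m=\|X^m\|^{1/m}\ge\varrho$.

Let $g(u)=\frac12(u-1-\ln u)$ for $u\ge1$, and $g(u)=0$ for $u\le1$. For $\kappa\in(0,\infty]$ and $t\ge0$, let

$$h_\kappa(t)=\sum_{j\ge3}\frac{t^j}{j\,\kappa^{j-2}}\in[0,\infty],\qquad h_\infty=0.$$

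For $y>1$ we define

$$L(a)=\max_{\theta\ge0}\Big\{ya\theta-\frac{\theta^2}2-h_\kappa(a\theta)\Big\},\qquad R_\kappa(y)=\min_{0\le a\le1}\Big\{g\big(y^2(1-a^2)\big)+L(a)\Big\}.$$

**Lemma 1.1.** *The function $R$ is continuous on $(0,\infty]\times(1,\infty)$ and non-decreasing in $\kappa$. The minimum is attained at some $a$ with $y^2(1-a^2)\ge1$. Moreover:*

1. *$R_\kappa(y)\le\min(\kappa y,g(y^2))$, and $R_\kappa(y)\sim\kappa y$ as $\kappa\to0$.*
2. *There is $\kappa_*(y)\in[g(y^2)/y,\,2y^3]$ such that $R_\kappa(y)=g(y^2)$ if and only if $\kappa\ge\kappa_*(y)$.*

**Theorem 1.2.** *Fix $y>1$. For all sequences $d=d_N\to\infty$ and $m=m_N\to\infty$,*

$$-\ln\mathbb P(\varrho\ge y)\ \sim\ -\ln\mathbb P(\varrho_m\ge y)\ \sim\ N^2R_{\kappa_N}(y).$$

In growing degree, the exponent $N^{1/12}$ of [T] can therefore be replaced by a multiple of $N\min(\sqrt d,N)$, and by nothing of larger order. We do not treat bounded $d$ or bounded $m$.

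By Lemma 1.1 and extraction of subsequences, the theorem follows from the next two propositions. Both assume $y>1$ fixed and $d,m\to\infty$.

**Proposition 1.3.** *If $\kappa_N\to0$, both probabilities equal $\exp(-(y+o(1))N\sqrt d)$.*

**Proposition 1.4.** *If $\kappa_N\to\kappa\in(0,\infty]$, both probabilities equal $\exp(-(R_\kappa(y)+o(1))N^2)$.*

The parameter $a$ has a concrete meaning in the proof of the lower bound. We create an approximate eigenmatrix made of a pure state with weight $a$ and a semicircular matrix with weight $\sqrt{1-a^2}$. The choice $a=0$ gives the rate $g(y^2)$ of a real Ginibre matrix of size $n$. It is optimal exactly when $\kappa\ge\kappa_*(y)$.

### 1.4 Proof of Lemma 1.1

The maximizer in $L(a)$ solves

$$\theta+a\,h_\kappa'(a\theta)=ya.\tag{1}$$

Hence $\theta\le y$ and $h'_\kappa(a\theta)\le y$. For finite $\kappa$, the product $a\theta$ thus stays away from $\kappa$, uniformly in $a$. Both optimizations may be taken over compact sets, and $h_\kappa(t)$ is jointly continuous with values in $[0,\infty]$. So $L$ and $R$ are continuous. Monotonicity in $\kappa$ follows from that of $h_\kappa$.

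Substituting $t=a\theta$ shows that $L$ is non-decreasing in $a$ and that $L\le\kappa y$. We may therefore restrict to $y^2(1-a^2)\ge1$. The two ends of this range give the upper bound in 1.

As $\kappa\to0$, this upper bound forces the minimizer $a$ to stay away from $0$. Taking $a\theta=x\kappa$ with $x<1$ fixed gives $R_\kappa(y)\ge xy\kappa-O(\kappa^2)$, which proves 1.

For $\kappa\ge2y^3$, take $\theta=ya$. The quantity to minimize is at least

$$g(y^2)-\tfrac12\ln(1-a^2)-h_\kappa(ya^2)\ \ge\ g(y^2)+\frac{a^2}2-\frac{y^3a^6}{3(\kappa-y)}\ \ge\ g(y^2).$$

Together with 1, continuity and monotonicity, this proves 2. ∎

## 2 Comparison with a typical channel

From now on $d\to\infty$ and $\kappa_N\to\kappa\in[0,\infty]$. We set $v_N=N\sqrt d$ if $\kappa=0$, and $v_N=n$ otherwise.

### 2.1 Strategy

Outside an event of negligible probability, we write $X=X'+S$ with $X'$ typical.

When $\kappa=0$, the perturbation $S$ essentially acts on matrices of low rank only. The problem then reduces to the size of corners of the $U_s$ (Section 4).

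When $\kappa>0$, the perturbation is bounded in Hilbert–Schmidt norm. An outlier then produces a known volume of approximate eigenmatrices. We estimate the expectation of this volume from above (Sections 3 and 5) and from below (Section 6).

### 2.2 Haar measure and low rank matrices

Put $\operatorname{dist}(U,U')^2=\sum_s|U_s-U'_s|^2$. Haar measure satisfies a logarithmic Sobolev inequality with constant $O(1/N)$ [MM]. Hence there is a universal $c_0>0$ such that

$$\mathbb P(\mathcal T)\ge\tfrac13\quad\Longrightarrow\quad\mathbb P(\operatorname{dist}(U,\mathcal T)\ge u)\le3e^{-c_0Nu^2}.\tag{2}$$

By [OV], it also follows that a random unitary $V$ whose law has relative entropy $H$ can be coupled with a Haar unitary $V'$ so that

$$\mathbb E|V-V'|^2\le CH/N.\tag{3}$$

For $N\ge2q$, a $q\times q$ corner $W$ of a Haar unitary has density proportional to $\det(1-W^*W)^{N-2q}$ on the contractions [C]. This determinant is at most $e^{-(N-2q)|W|^2}$, and the normalizing constant of $\sqrt NW$ converges. So, for fixed $q$ and $t<1$,

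$$\limsup_N\mathbb E\,e^{tN|W|^2}<\infty.\tag{4}$$

Let $\mathcal P_r$ be the set of orthogonal projections $P$ of rank $2r+1$ with $Pe_1=e_1$. Let $\pi_P$ be the orthogonal projection of $\mathcal H$ onto $\{Y\in\mathcal H:Y=PYP\}$.

Given $Y\in\mathcal H^k$ with $k\le2$, choose $P\in\mathcal P_r$ whose range contains eigenvectors for the $r$ eigenvalues of largest modulus of each $Y_j$. The *localized* and *flat* parts of $Y$ are $Y^\ell=(\pi_PY_j)_j$ and $Y^f=Y-Y^\ell$. The other eigenvalues of $Y_j$ have modulus at most $|Y_j|/\sqrt r$, and so has $\operatorname{Tr}(PY_j)/\operatorname{Tr}P$. Thus

$$\langle Y_i^\ell,Y_j^f\rangle=0,\qquad\|Y_j^f\|\le3|Y_j|/\sqrt r.\tag{5}$$

For fixed $r$, the localized parts of bounded norm have a $1/N$-net of size $e^{O(N\ln N)}=e^{o(n)}$. Summing over this net, we get, for every $\Psi$ which is Lipschitz on bounded sets uniformly in $N$,

$$\int_{|Y|\le C}e^{-n\Psi(Y^f)}\,\mathrm DY\le e^{o(n)}\int_{|Z|\le C+1}e^{-n\Psi(Z)}\,\mathrm DZ.\tag{6}$$

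### 2.3 Typical tuples and their neighborhoods

Let $X'$ be the operator associated with a second tuple $U'$. Set $\Gamma(U)=\max|\sum_sx_sU_s|$, the maximum being over unit vectors $x\in\mathbb C^d$.

**Lemma 2.1.** *Let $Y,Y'\in\mathcal H$ satisfy $|Y|,|Y'|\le1$, and let $b=\max(\|X\|,\|X'\|)$. Then*

$$|\langle Y',(X-X')Y\rangle|\le2d^{-1/4}\operatorname{dist}(U,U')\,\big(\kappa_N+b\|Y\|\|Y'\|\big)^{1/2},\tag{7}$$

$$|X-X'|\le d^{-1/2}\big(\Gamma(U)+\Gamma(U')\big)\operatorname{dist}(U,U').\tag{8}$$

*Proof.* With $\Delta_s=U_s-U_s'$ we have

$$(X-X')Y=d^{-1/2}\sum_s(\Delta_sYU_s^*+U_s'Y\Delta_s^*).$$

For (7), apply Cauchy–Schwarz to each of the two sums and use

$$\frac1d\sum_s|YU_s^*Y'|^2=\operatorname{Tr}\big(Y'^2\mathcal E(Y^2)\big)\le\frac1N+\frac{\|X\|}{\sqrt d}\|Y\|\|Y'\|.$$

For (8), the Gram matrix of the $U_s$ has norm $\Gamma(U)^2$. Hence $|\sum_s\Delta_s\otimes\overline{U_s}|^2\le\Gamma(U)^2\sum_s|\Delta_s|^2$, and similarly for the second sum. ∎

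**Lemma 2.2.** *There are sets $\mathcal T_N$ of tuples, of probability tending to one, on which the following hold uniformly.*

- **(T1)** *$\|X\|\le3$. For each $y>1$ there is $C_y$ such that, for $N$ large, $\|X^j\|\le C_yy^j$ for all $j$.*
- **(T2)** *$X$ converges in $*$-moments to a circular element $\mathbf c$.*
- **(T3)** *If $\kappa=0$, then for each $j\ge1$ we have $\max_{|v|=1}\|X^j(vv^*-\mathrm{Id}/N)\|\to0$.*

*Proof.* By a diagonal argument it is enough to prove each statement in probability.

Corollary 1.10 and Proposition 1.8 of [T] hold for every sequence of degrees. They give $\mathbb P(\|X\|\le3)\to1$, and $\mathbb P(\|X^j\|\le y^j)\to1$ for every sufficiently large fixed $j$. Submultiplicativity yields (T1).

Write $X=d^{-1/2}\sum_sO_s$, where $O_s$ is conjugation by $U_s$. This representation on $\mathcal H$ is absolutely irreducible. By Schur orthogonality, the entries of $O_s$ are centered and uncorrelated, with variance $1/n$.

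Expand the expectation of a product of normalized traces of $*$-monomials in $X$. Terms in which an index occurs once vanish. Among the others, those in which an index occurs at least three times contribute $O(d^{-1/2})$. The pairings give, up to $O(1/d)$, the Wick formula for a real Ginibre matrix. Such a matrix converges in $*$-moments to $\mathbf c$, with vanishing variances. This proves (T2).

For (T3), condition on $\|X\|\le3$. The conditional expectation of $X^j$ commutes with all conjugations, so it is a scalar. This scalar tends to zero by (T2). For fixed unit vectors $v,v'$, the function

$$F=\langle v',X^j(vv^*-|v|^2\mathrm{Id}/N)\,v'\rangle$$

is bounded and, by (7), $C_jd^{-1/4}$-Lipschitz on $\{\|X\|\le3\}$. By (2), the conditional probability that $|F|\ge\varepsilon$ is at most $Ce^{-c(j,\varepsilon)N\sqrt d}$ for $N$ large. Since $F$ is a Hermitian form in each of $v$ and $v'$, it suffices to control it on a pair of $1/4$-nets. There are at most $9^{4N}$ pairs, and $d\to\infty$. ∎

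**Lemma 2.3.** *For each $A>0$ there are $K$ and events $\Omega_A$, of probability at least $1-e^{-Av_N}$ for $N$ large, on which $X=X'+S$ with $U'\in\mathcal T_N$ and $\|X\|\le K$. Moreover:*

- *if $\kappa>0$, then $|S|\le K$;*
- *if $\kappa=0$, then for all $Y,Y'\in\mathcal H$ with $|Y|,|Y'|\le1$,*

$$|\langle Y',SY\rangle|\le K\big(\kappa_N+\|Y\|\|Y'\|\big)^{1/2}.\tag{9}$$

*Proof.* By (2), outside an event of probability $\frac12e^{-Av_N}$ there is $U'\in\mathcal T_N$ with $\operatorname{dist}(U,U')^2\le Cv_N/N$.

If $\kappa=0$, then (7) gives $b\le3+C\sqrt{1+b}$. So $b$ is bounded, and (9) follows from (7).

Suppose $\kappa>0$. For $|x|=|M|=1$, the variable $\operatorname{Re}\sum_sx_s\operatorname{Tr}(M^*U_s)$ is symmetric and $1$-Lipschitz. By (2) and $1/4$-nets in $x$ and $M$,

$$\mathbb P(\Gamma(U)\ge2u)\le3\cdot9^{2d+2N^2}e^{-c_0Nu^2}.$$

As $N^2=O(d)$, we have $\Gamma(U)^2\le Cd/N$ outside an event of probability $\frac12e^{-An}$. We include this condition in $\mathcal T_N$ before applying (2), and conclude by (8). ∎

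For $B\in\mathrm M_k(\mathbb R)$ with $k\le2$, define $T_BY=XY-YB$ on $\mathcal H^k$, and

$$D_\eta(B)=\frac1{2n}\ln\det(T_B^*T_B+\eta^2).$$

Gaussian integration gives

$$\int\exp\Big(-\frac n{2\sigma^2}\big(|T_BY|^2+\eta^2|Y|^2\big)\Big)\mathrm DY=\sigma^{kn}e^{-nD_\eta(B)}.\tag{10}$$

**Lemma 2.4.** *Let $\kappa>0$ and $1<y_0<y$. The following hold on $\Omega_A$ for $N$ large.*

1. *If $\varrho\le y_0$, then $\|(z-X)^{-1}\|\le C$ for all $|z|\ge y$.*
2. *Fix $\eta>0$. Uniformly over bounded $B$ whose eigenvalues have modulus at least $y$,*
$$-o(1)\le D_\eta(B)-\ln|\det B|\le C\eta^2+o(1).$$

*The constants do not depend on $N$ or $\eta$.*

*Proof.* By (T1), $Q_z=(z-X')^{-1}$ is bounded on $|z|\ge y_0$. Let $f(z)=\det(1-Q_zS)\,e^{\operatorname{Tr}Q_zS}$. Carleman's inequalities [DS, XI.6] state that

$$|f(z)|\le e^{|Q_zS|^2/2},\qquad|f(z)|\,\|(1-Q_zS)^{-1}\|\le e^{(1+|Q_zS|^2)/2}.$$

If $\varrho\le y_0$, then $f$ is bounded and has no zero on $|z|>y_0$, and $f(\infty)=1$. Harnack's inequality bounds $|f|$ from below on $|z|\ge y$. This proves 1.

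The function $s\mapsto\ln(s^2+\eta^2)$ is Lipschitz. By the Hoffman–Wielandt inequality for singular values, replacing $X$ by $X'$ changes $D_\eta$ by $O(n^{-1/2})$. For the same reason, $D_\eta$ is equicontinuous in $B$. By (T2) it therefore converges uniformly to

$$\tfrac12(\tau\otimes\operatorname{Tr})\ln(\mathbf t^*\mathbf t+\eta^2),\qquad\mathbf t=\mathbf c\otimes1-1\otimes B^t,$$

where $\tau$ is the trace on the algebra of $\mathbf c$. The element $\mathbf c\otimes(B^t)^{-1}$ has spectral radius at most $1/y$, and its positive powers have trace zero. So $\mathbf t$ is invertible, with inverse bounded uniformly in $B$, and $(\tau\otimes\operatorname{Tr})\ln(\mathbf t^*\mathbf t)=2\ln|\det B|$. This proves 2. ∎

## 3 Computations of Laplace transforms

In this section $\kappa>0$ and $k\le2$. For $Y\in\mathcal H^k$ and $\Theta\in(\mathcal H+i\mathcal H)^k$, set

$$\Lambda(\Theta)=\frac1n\ln\Big|\mathbb E\exp\Big(n\sum_j\operatorname{Tr}(\Theta_j\,XY_j)\Big)\Big|,\qquad M(\Theta)=\sum_j\Theta_j\otimes Y_j^t.$$

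For a traceless matrix $M$, define

$$H_\kappa(M)=-\kappa^2\ln|\det(1-M/\kappa)|-\tfrac12\operatorname{Re}\operatorname{Tr}M^2,\qquad H_\infty=0.$$

We write $\operatorname{Re}M=(M+M^*)/2$. The differential of $H_\kappa$ is $\operatorname{Re}\operatorname{Tr}(M^2(\kappa-M)^{-1}\dot M)$. Hence:

- **(H1)** On $\{|M|\le C,\ \operatorname{Re}M\le(1-\gamma)\kappa\}$, the function $H_\kappa$ is Lipschitz for the *operator* norm, uniformly in $N$.
- **(H2)** If $M$ is Hermitian and $|M|<\kappa$, then $H_\kappa(M)\le h_\kappa(|M|)$, as the power series shows.

**Lemma 3.1.** *Fix $\gamma\in(0,1)$. Uniformly over bounded $Y$ and $\Theta$ such that $M=M(\Theta)$ satisfies $\operatorname{Re}M\le(1-\gamma)\kappa$,*

$$\Lambda(\Theta)=\tfrac12\operatorname{Re}\operatorname{Tr}M^2+H_\kappa(M)+o(1).$$

*Proof.* Take first a bounded tuple $A$ with $\operatorname{Re}M(A)\le1-\gamma$. Let $V$ be a Haar unitary, and let $\mathbf G$ have independent standard complex Gaussian entries. Put

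$$\xi=N\sum_j\operatorname{Tr}(A_jVY_jV^*),\qquad\xi'=\sum_j\operatorname{Tr}(A_j\mathbf GY_j\mathbf G^*).$$

The variable $\xi'$ is the quadratic form of $M(A)$ in the entries of $\mathbf G$, so $\mathbb Ee^{\xi'}=\det(1-M(A))^{-1}$. We claim that $\mathbb Ee^\xi-\mathbb Ee^{\xi'}\to0$ uniformly.

*Moments.* By the Weingarten formula [CS], a moment of order $p$ in $(\xi,\bar\xi)$ is a finite sum of terms

$$N^p\operatorname{Wg}(\alpha\beta)\operatorname{Tr}_\alpha(A)\operatorname{Tr}_\beta(Y),\qquad\alpha,\beta\in\mathrm S_p.$$

Here $\operatorname{Tr}_\alpha$ is a product of traces along the cycles of $\alpha$. These products are bounded: cycles of length one give zero, and longer cycles are controlled by Hilbert–Schmidt norms. Moreover $N^p\operatorname{Wg}$ tends to the indicator of the identity, which gives the Wick formula for $\xi'$.

The tails of $\xi'$ are uniformly sub-exponential, so its limit laws are determined by their moments. Thus $\xi$ and $\xi'$ have the same limit laws along subsequences.

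*Uniform integrability.* It remains to bound $\mathbb Ee^{p\operatorname{Re}\xi}$ for some $p>1$. We may assume $A$ Hermitian. Write $\xi=\xi_1+\xi_2$, where $\xi_1$ is built from $A^\ell$ and $Y^\ell$, and accordingly $M(A)=M_1+M_2$. By (5), $\|M_2\|=O(r^{-1/2})$. For $r$ large we have $M_1\le1-\gamma/2$, so $\mathbb Ee^{(1+\gamma/2)\xi_1}$ is bounded by (4).

For $\xi_2$ we use the polar decomposition $\mathbf G=VJ$, in which $V$ and $J$ are independent. By invariance, $\mathbb E[JZJ]=\omega_NNZ$ for all $Z\in\mathcal H$, with

$$\omega_N=\frac{\mathbb E(\operatorname{Tr}J)^2-N}{Nn}\longrightarrow\Big(\frac8{3\pi}\Big)^2$$

by the quarter-circle law. Jensen's inequality gives $\mathbb Ee^{p'\xi_2}\le\det(1-p'M_2/\omega_N)^{-1}$. For any given $p'$, this is bounded once $r$ is large, because $\operatorname{Tr}M_2=0$ and $|M_2|$ is bounded. Hölder's inequality completes the proof of the claim.

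*Conclusion.* Take $A=t\Theta$ with $t=n/(N\sqrt d)\to1/\kappa$, so that $\Lambda(\Theta)=\frac dn\ln|\mathbb Ee^\xi|$. If $\kappa$ is finite, apply the claim with $\gamma/2$. Logarithms may be taken, since $|\det(1-M(A))|\le e^{|M(A)|^2/2}$.

If $\kappa=\infty$, then $t\to0$. Schur orthogonality and the exponential bounds above give

$$\mathbb Ee^\xi=1+\frac{N^2t^2}{2n}\operatorname{Tr}M^2+O(t^3),$$

and the result follows. ∎

Fix $y>1$ and $K$. We call $B\in\mathrm M_k(\mathbb R)$ *admissible* if $\|B\|\le K$, its eigenvalues have modulus at least $y$, and they are non-real when $k=2$. Let $\mathcal Y_\delta$ be the set of $Y\in\mathcal H^k$ whose Gram matrix is within $\delta$ of the identity in operator norm.

**Lemma 3.2.** *Let $\delta>0$ be small and $\sigma=\delta^2/6$. For $N$ large and every admissible $B$,*

$$\mathbb E\int_{\mathcal Y_\delta}e^{-n|T_BY|^2/2\sigma^2}\,\mathrm DY\le\sigma^{kn}|\det B|^{-n}e^{-n(R_\kappa(y)-C\delta)},$$

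*where $C$ depends only on $y,\kappa,K$.*

*Proof.* We fix $r$ large in terms of $\delta$, and take $Y\in\mathcal Y_\delta$.

*Choice of a direction.* There is $x\in\mathbb R^k$ such that

$$|Yx|=1,\qquad|Y^\ell Bx|\ge y|Y^\ell x|,\qquad|Y^fBx|\ge y|Y^fx|.\tag{11}$$

This is clear for $k=1$. For $k=2$, choose coordinates in which $B$ is $\rho$ times a rotation, with $\rho\ge y$. For any quadratic form $q$, the form $q(Bx)-\rho^2q(x)$ is traceless in these coordinates. At $x=(\cos t,\sin t)$ it is a linear combination of $\cos2t$ and $\sin2t$. It is therefore non-negative for $2t$ in a closed half circle. Two closed half circles always meet, which gives (11).

*Choice of a tilt.* Let $a=|Y^\ell x|$ and $G=Y^fB$. Let $\theta$ be given by (1), and let $W_0$ be the unit vector in the direction of $Y^\ell Bx$. Set

$$\Theta=G+\theta W_0x^t,$$

omitting the last term if $a=0$.

By (5), $M(\Theta)$ is within $O(r^{-1/2})$ in operator norm of $\theta W_0\otimes(Y^\ell x)^t$. The latter has Hilbert–Schmidt norm $a\theta$, which stays away from $\kappa$. Also $|M(\Theta)|^2\le(1+\delta)|G|^2+\theta^2$. So Lemma 3.1, (H1) and (H2) give

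$$\Lambda(\Theta)\le\tfrac12|G|^2+\tfrac12\theta^2+h_\kappa(a\theta)+O(\delta).$$

Put $\nu(G)=\max_{|u|=1}|Gu|$. By (11),

$$\langle\Theta,YB\rangle\ge|G|^2+ya\theta,\qquad\nu(G)^2\ge(1-\delta)y^2(1-a^2).$$

Using the definition of $R_\kappa(y)$, we obtain

$$\Lambda(\Theta)-\langle\Theta,YB\rangle\le-\tfrac12|G|^2+g(\nu(G)^2)-R_\kappa(y)+O(\delta).\tag{12}$$

*Fourier inversion.* For every $W\in\mathcal H^k$,

$$e^{-n|W|^2/2\sigma^2}=\sigma^{kn}e^{n\sigma^2|\Theta|^2/2+n\langle\Theta,W\rangle}\int e^{in\langle\Xi,W+\sigma^2\Theta\rangle-n\sigma^2|\Xi|^2/2}\,\mathrm D\Xi.$$

Taking $W=XY-YB$ gives

$$\mathbb Ee^{-n|T_BY|^2/2\sigma^2}\le\sigma^{kn}e^{-n\langle\Theta,YB\rangle+O(\delta)n}\int e^{n\Lambda(\Theta+i\Xi)-n\sigma^2|\Xi|^2/2}\,\mathrm D\Xi.\tag{13}$$

We always have $\Lambda(\Theta+i\Xi)\le\Lambda(\Theta)$. For a suitable $C_\sigma$, the region $|\Xi|>C_\sigma$ therefore contributes at most $e^{n\Lambda(\Theta)}$ to the integral.

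In the remaining region, split $\Xi$ into its own localized and flat parts. Lemma 3.1, (5) and (H1) give, for $r$ and then $N$ large,

$$\Lambda(\Theta+i\Xi)\le\Lambda(\Theta+i\Xi^\ell)-\tfrac12|M(\Xi^f)|^2+\delta\le\Lambda(\Theta)-\tfrac{1-\delta}2|\Xi^f|^2+\delta.$$

By (6), the integral in (13) is at most $e^{n\Lambda(\Theta)+O(\delta)n}$.

*Integration in $Y$.* Insert (12), apply (6) again, and change variables to $G=ZB$. The left side of the lemma is at most

$$\sigma^{kn}|\det B|^{-n}e^{-n(R_\kappa(y)-O(\delta))}\int_{|G|\le C}e^{-n|G|^2/2+ng(\nu(G)^2)}\,\mathrm DG.$$

For a standard Gaussian $G$ and a unit vector $u$, Chernoff's bound reads $\mathbb P(|Gu|^2\ge s)\le e^{-ng(s)}$. Discretizing $u$ and $s$ at scale $1/N$ shows that the last integral is at most $e^{o(n)}$. ∎

## 4 Proof of Proposition 1.3

Here $\kappa=0$. Define

$$\mu_r=\max_{P\in\mathcal P_r}\frac1{\sqrt d}\sum_s|PU_sP|^2,$$

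so that $\|\pi_PX\pi_P\|\le\mu_r$ for every $P\in\mathcal P_r$. For fixed $r$ and $u>0$, we claim that

$$\mathbb P(\mu_r\ge u)\le e^{-(u-o(1))N\sqrt d}.\tag{14}$$

Indeed, for fixed isometries $V,V':\mathbb C^{2r+1}\to\mathbb C^N$ and $t<1$, inequality (4) gives

$$\mathbb P\Big(\sum_s|V^*U_sV'|^2\ge u\sqrt d\Big)\le C^de^{-tuN\sqrt d}.$$

The square root of the sum is a seminorm in each of $V$ and $V'$, and contractions are convex combinations of isometries. Its maximum is thus at most $(1-2\varepsilon)^{-1}$ times its maximum over $\varepsilon$-nets, which have size $e^{O(N)}$. Both $d$ and $N$ are $o(N\sqrt d)$, so (14) follows.

We work on $\Omega_A$ and record two consequences of (9).

First, any operator $S_1$ satisfying a bound of the form (9) satisfies

$$\|S_1\|\le\max_{P\in\mathcal P_r}\|\pi_PS_1\pi_P\|+Cr^{-1/4}+o(1).\tag{15}$$

To see this, split the pair $(Y,Y')$ in $\langle Y',S_1Y\rangle$ and use (5).

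Second, $\|SX'^jS\|\to0$ for each $j\ge1$. Indeed, take unit $Y,Y'$ and split the pair $(W,W')=(SY,S^*Y')$. By (5) and (9),

$$|W^f|^2=\langle W^f,SY\rangle\le Cr^{-1/4}+o(1),$$

and the same holds for $W'$. By (T3), $\langle W'^\ell,X'^jW^\ell\rangle\to0$. We then let $r\to\infty$.

Expanding $Q_z=(z-X')^{-1}$ in a series by (T1), we obtain, uniformly on $|z|\ge y_1$ for any $y_1>1$,

$$SQ_zS=S^2/z+o(1).\tag{16}$$

**Upper bound.** Fix $1<u<y_0<y_1<y$, and take $A=y$ and $r$ large. On $\Omega_A\cap\{\mu_r<u\}$, (15) and (T3) give $\|S\|\le y_0$.

By (16), $(Q_zS)^j=Q_zS^j/z^{j-1}+o(1)$ on $|z|\ge y_1$. For a large fixed $j$, this has norm at most $1/2$. Hence $z-X=(z-X')(1-Q_zS)$ has a bounded inverse on $|z|\ge y_1$. Cauchy's formula gives $\|X^m\|\le Cy_1^m$, so $\varrho\le\varrho_m<y$ for $N$ large. We apply (14) and let $u\uparrow y$.

**Lower bound.** Fix $u>y$, and take $A=u+1$, $\varepsilon$ small and $r$ large. The event that $|(U_s)_{11}|^2\ge u/\sqrt d$ for all $s$ has probability

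$$(1-u/\sqrt d)^{d(N-1)}=e^{-(u+o(1))N\sqrt d}.$$

By (14), its intersection with $\Omega_A\cap\{\mu_r\le u+\varepsilon\}$ has the same logarithmic asymptotics.

On this intersection, for $P\in\mathcal P_r$, write $PU_sP=(U_s)_{11}e_1e_1^*+F_s$. Then

$$d^{-1/2}\sum_s|(U_s)_{11}|^2\in[u,u+\varepsilon],\qquad d^{-1/2}\sum_s|F_s|^2\le\varepsilon.$$

By Cauchy–Schwarz, $\|\pi_P(X-uE\langle E,\cdot\rangle)\pi_P\|\le C\sqrt\varepsilon$. The operator $S_1=S-uE\langle E,\cdot\rangle$ satisfies a bound of the form (9). So (15) and (T3) give

$$\|S_1\|\le C\sqrt\varepsilon+Cr^{-1/4}+o(1).$$

By (T1) and (T3), the holomorphic function

$$1-u\langle E,(z-X'-S_1)^{-1}E\rangle$$

is then as close as we wish to $1-u/z$ on $|z|\ge y$. By Rouché's theorem it vanishes in the disc $|z-u|<u-y$. Such a zero is an eigenvalue of $X$, so $\varrho_m\ge\varrho\ge y$. We let $u\downarrow y$. ∎

## 5 Proof of the upper bound in Proposition 1.4

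Take $A=R_\kappa(y)+1$, and the corresponding $K$ of Lemma 2.3. Fix a $1/N$-net of the admissible matrices. Its size is polynomial in $N$. Let $\mathcal Z_B$ be the integral in Lemma 3.2.

On $\Omega_A\cap\{\varrho\ge y\}$, the real operator $X$ has an invariant line or plane associated with an eigenvalue of modulus at least $y$. Let $V\in\mathcal H^k$ be an orthonormal basis of it. Then $|T_BV|\le1/N$ for some $B$ in the net.

The ball of radius $\delta/3$ around $V$ lies in $\mathcal Y_\delta$. Hence

$$\mathcal Z_B\ge e^{-o(n)}\int_{|Z|\le\delta/3}\exp\Big(-\frac n{2\sigma^2}\big(|T_BZ|^2+\delta^2|Z|^2\big)\Big)\mathrm DZ.$$

Under the Gaussian law proportional to this integrand, $\mathbb E|Z|^2\le2\sigma^2/\delta^2=\delta^2/18$. So the ball carries at least half of the mass. By (10) and Lemma 2.4,

$$\mathcal Z_B\ge\sigma^{kn}|\det B|^{-n}e^{-C\delta n}.$$

Markov's inequality, Lemma 3.2 and a union bound over the net give, after letting $\delta\to0$,

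$$\limsup\frac1n\ln\mathbb P(\varrho\ge y)\le-R_\kappa(y).$$

Finally let $1<y_0<y_1<y$. On $\Omega_A\cap\{\varrho<y_0\}$, Lemma 2.4 and Cauchy's formula give $\|X^m\|\le Cy_1^m$. So $\varrho_m<y$ for $N$ large. We apply the bound just proved at $y_0$ and let $y_0\uparrow y$. This gives the same upper bound for $\varrho_m$. ∎

## 6 Proof of the lower bound in Proposition 1.4

Fix $y>1$ and $a,b\ge0$ with $a^2+b^2=1$ and $yb>1$. Put $I=g(y^2b^2)+L(a)$. We prove that, for every $y_0\in(1,y)$,

$$\liminf\frac1n\ln\mathbb P(\varrho>y_0)\ge-I.\tag{17}$$

By Lemma 1.1, the infimum of $I$ over such $a,b$ is $R_\kappa(y)$. Letting $y\downarrow y_0$ then gives the lower bound at $y_0$, for $\varrho$ and hence for $\varrho_m$.

We say that a sequence $aE+F\in\mathcal H$ has *profile* $(a,b)$ if $|F|\to b$ and the spectral distribution of $\sqrt NF$ tends to the semicircle law of variance $b^2$. Equivalently, this distribution converges in quadratic Wasserstein distance. For random sequences, convergence is in probability. Profiles are not changed by perturbations of Hilbert–Schmidt norm $o(1)$.

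Having a profile forces $\|F\|\to0$. We may therefore delete the first row and column of $F$ at cost $o(1)$, and diagonalize what remains. This gives the following fact.

**(P)** The unitary orbits of two sequences with profiles $(a,b)$ and $(a,b')$ are at distance at most $|b-b'|+o(1)$.

Fix a deterministic $Y_*$ with $|Y_*|=1$ and profile $(a,b)$. Let $\mathcal O$ be its unitary orbit, and set $W=XY_*$.

### 6.1 Dilating the spectrum of one matrix

**Lemma 6.1.** *For each $\varepsilon>0$, we have $\mathbb P(\operatorname{dist}(W,y\mathcal O)\le\varepsilon)\ge e^{-n(I+o(1))}$.*

*Proof. The law of $W$ under Haar measure.* We first show that $W$ can be coupled with a standard Gaussian $G$ so that $|W-G|\to0$ in probability.

The summands $U_sY_*U_s^*$ have the mean and covariance of $G$. Replace them one at a time by Gaussians in the expectation of

$$\big|N^{-1}\operatorname{Tr}(\sqrt NW-\zeta)^{-1}-m_{\rm sc}(\zeta)\big|^2,\qquad\zeta\notin\mathbb R,$$

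where $m_{\rm sc}$ is the Stieltjes transform of the semicircle law. The third derivative in a direction $Z$ is at most $C_\zeta\sqrt N|Z|^3$. The total error is therefore $O(\sqrt{N/d})=o(1)$.

Wigner's theorem and $\mathbb E|W|^2=1$ now show that $W$ has profile $(0,1)$. Both $W$ and $G$ have unitarily invariant laws. Giving them the same eigenvectors yields the coupling.

*A tilted law.* Let $w=y^2b^2-1>0$, and let $\theta$ solve (1). Let $Z$ be $\sqrt w$ times a standard Gaussian, conditioned on $\|Z\|\le N^{-1/4}$ and $|Z|\le2\sqrt w$. This conditioning has probability tending to one.

Given $Z$, set $\Theta=\theta E+Z$. Tilt the law of $U$ by the density $e^{n\langle\Theta,W\rangle-n\Lambda(\Theta)}$, where $\Lambda$ is defined with $Y=Y_*$. Let $\mathbb Q$ be the resulting law of $U$, averaged over $Z$.

By Lemma 3.1, uniformly for $\Theta'$ in a small fixed ball around $\Theta$,

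$$\Lambda(\Theta')=\frac12|\Theta'|^2+\sum_{j\ge3}\frac{\operatorname{Tr}\Theta'^j\,\operatorname{Tr}Y_*^j}{j\,\kappa^{j-2}}+o(1).$$

The function $\Lambda$ is convex, and the main term on the right has bounded Hessian. So their gradients at $\Theta$ differ by $o(1)$. For $j\ge3$ we have $\operatorname{Tr}Y_*^j\to a^j$ and $|\Theta^{j-1}-\theta^{j-1}E|\to0$. Using (1), we get

$$\Lambda(\Theta)=\tfrac12\theta^2+\tfrac12|Z|^2+h_\kappa(a\theta)+o(1),\qquad\nabla\Lambda(\Theta)=yaE+Z+o(1).\tag{18}$$

The gradient $\nabla\Lambda(\Theta)$ is the tilted mean of $W$.

Given $Z$, the tilted $U_s$ are independent, each with relative entropy $\frac nd(\langle\Theta,\nabla\Lambda(\Theta)\rangle-\Lambda(\Theta))=O(1)$. Couple them independently with Haar unitaries $U_s'$ by (3), and let $W'=X'Y_*$. Variances of independent summands add, so

$$\mathbb E\big[\,|W-\nabla\Lambda(\Theta)-W'|^2\ \big|\ Z\,\big]\le4\,\mathbb E\big[\,|U_1-U_1'|^2\ \big|\ Z\,\big]=O(1/N).$$

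The conditional law of $W'$ does not depend on $Z$. By the first step, $W=yaE+Z+G+o(1)$ in probability, with $G$ a standard Gaussian independent of $Z$. So under $\mathbb Q$, the matrix $W$ has profile $(ya,yb)$. By (P), $\operatorname{dist}(W,y\mathcal O)\to0$ in $\mathbb Q$-probability.

*The cost of the tilt.* Let $F=W-yaE$. We use (18) and $\langle Z,E\rangle=o(1)$, then remove the conditioning on $Z$ and compute the Gaussian integral. This gives

$$\frac1n\ln\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}\le\theta\langle E,W\rangle-\frac{\theta^2}2-h_\kappa(a\theta)-\frac12\ln(1+w)+\frac{w|F|^2}{2(1+w)}+o(1).$$

Under $\mathbb Q$ we have $\langle E,W\rangle\to ya$ and $|F|^2\to1+w$. The right side thus tends in probability to $L(a)+g(1+w)=I$, which proves the lemma. ∎

### 6.2 From a dilated spectrum to an eigenvalue

Take $A=I+1$, and the corresponding $K$ of Lemma 2.3. Let $\sigma>0$ be small, with $2K\sigma\le1$. Define

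$$\mathcal Y=\{Y\in\mathcal H:\operatorname{dist}(Y,\mathcal O)\le2\sigma^2\},\qquad\mathcal Z=\int_{\mathcal Y}\mathbf 1\{|XY-yY|\le3\sigma\}\,e^{-n|XY-yY|^2/2\sigma^2}\,\mathrm DY.$$

**The expectation of $\mathcal Z$.** For $Y\in\mathcal Y$, choose a conjugation $O$ with $|Y-OY_*|\le2\sigma^2$. The operators $XO$ and $X$ have the same law and the same norm. On $\{\|X\|\le K\}$ we have $|XY-XOY_*|\le2K\sigma^2$. Therefore

$$\mathbb E\mathcal Z\ge e^{-5K\sigma n}\,\mathbb E\Big[\mathbf 1\{\|X\|\le K\}\int_{\mathcal Y}\mathbf 1\{|W-yY|\le2\sigma\}\,e^{-n|W-yY|^2/2\sigma^2}\,\mathrm DY\Big].$$

The inner integral is $(\sigma/y)^n$ times the probability that a standard Gaussian $G$ satisfies $|G|\le2$ and $(W+\sigma G)/y\in\mathcal Y$.

We claim that this probability tends to one, uniformly over $W$ with $\operatorname{dist}(W,y\mathcal O)\le\sigma^2$. By asymptotic freeness of GUE and deterministic matrices [AGZ, Section 5.4], $yY_*+\sigma G$ has profile $(ya,\sqrt{y^2b^2+\sigma^2})$. By (P), its distance to $y\mathcal O$ is at most $\sigma^2/2+o(1)$. Unitary invariance of $G$ and the triangle inequality prove the claim.

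Since $\mathbb P(\|X\|>K)\le e^{-(I+1)n}$, Lemma 6.1 gives

$$\mathbb E\mathcal Z\ge(\sigma/y)^ne^{-n(I+5K\sigma+o(1))}.\tag{19}$$

**The size of $\mathcal Z$.** On $\mathcal Y$ we have $|Y|\le2$, so $\mathcal Z\le e^{2n}$ always. For any fixed $A'$, formula (10) with $\eta=\sigma^2$ and Lemma 2.4 give

$$\mathcal Z\le(\sigma/y)^ne^{n(2\sigma^2+o(1))}\quad\text{on }\Omega_{A'}.$$

Choose $A'$, depending on $\sigma$, so large that the complement of $\Omega_{A'}$ contributes negligibly to (19). Then

$$\mathbb P(\mathcal Z>0)\ge e^{-n(I+5K\sigma+2\sigma^2+o(1))}.$$

For $\sigma$ small, the same bound holds for $\Omega_A\cap\{\mathcal Z>0\}$, since $A=I+1$.

On this last event there is a unit $Y$ with $|(X-y)Y|\le4\sigma$. If we had $\varrho\le y_0$, Lemma 2.4 would give $\|(y-X)^{-1}\|\le C$, with $C$ independent of $\sigma$. This is impossible for $\sigma$ small, so $\varrho>y_0$. Letting $\sigma\to0$ proves (17). This completes the proof of Proposition 1.4, and with it that of Theorem 1.2. ∎
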